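\documentclass[leqno,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Diag}{\mathrm{Diag}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{\textbf{The Number of Generalized Hadamard Products in the
Derivatives of Spectral Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sendov's calculus writes the $k$-th derivative of a spectral function,
at an $n\times n$ real symmetric matrix with distinct eigenvalues, as a
sum of $k!$ terms built from generalized Hadamard products. Allowing
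arbitrary coefficient tensors, we determine the least number of terms
that suffices for all spectral functions, up to a factor
$O(k^2\log k)$, uniformly in $n$. For fixed $n\ge2$ it grows
exponentially in $k$ with base $(n+1)/2$. The lower bound holds already
for $\log\det X$ at every positive definite matrix. If only $k$-cycles
may be used, the base for this function is $n$. If every expression
with block-constant tensors is to be rewritten, on arbitrary matrix
arguments and again with block-constant tensors, the base is the sum of
the squares of the eigenvalue multiplicities.
\end{abstract}

\noindent {\bf Keywords:} spectral functions, higher-order derivatives,
generalized Hadamard product, block-constant tensors, Euler circuits,
covering.

\noindent {\bf Mathematics Subject Classification (2020):}
primary: 15A18; 15A69, secondary: 05C45; 05D40.

%**********************************************************************
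\section{Introduction}

This paper measures how far the formulae for the higher derivatives of
{\it spectral functions} can be shortened. A real function $F$ of an
$n\times n$ real symmetric matrix is spectral when it is unchanged by
orthogonal conjugation, so that it depends only on the eigenvalues. The
most familiar examples are the {\it separable} functions $\tr g(X)$,
such as $\log\det X$, $\tr\exp X$ and $\tr(X\log X)$.

The gradient of a spectral function was computed in \cite{Lewis} and
the Hessian in \cite{LewisSendov}. For smoothness of every order see
\cite{GHR}. To organize the higher derivatives, Sendov \cite{SendovA}
attached to each permutation $\sigma$ of $k$ letters a tensor-valued
Hadamard product of $k$ matrices, and he developed a calculus for these
products in \cite{SendovB}. It leads to formulae of the form
\begin{equation}
\label{shape}
\nabla^kF(X)=V\Big(\sum_{\sigma}\Diag^{\sigma}A_\sigma\Big)V^T,
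\qquad X=V(\Diag\mu)V^T,
\end{equation}
where $V$ is orthogonal and the $A_\sigma$ are $k$-tensors. These are
derived in \cite{SendovC} at matrices with distinct eigenvalues, and at
all matrices when $F$ is separable. See \cite{AY} for an application.

Each differentiation replaces a permutation of $k$ letters by $k+1$
permutations of $k+1$ letters. Thus (\ref{shape}) has $k!$ terms. In
the separable case the $k$-cycles suffice, and identifying each cycle
with its reverse still leaves at least $(k-1)!/2$ of them. On the other
hand, the determinant identity in \cite[Proposition~6.3]{SendovB} shows
that the terms are linearly dependent. We ask how many of them can be
removed, by this identity or by any other means.

For $n,k\ge2$ and arbitrary coefficient tensors, the answer is governed
by the number
\begin{equation}
\label{Phi}
\Phi(n,k)=\Big(1+\frac1n\Big)^k\prod_{m=1}^k\frac{m}{2\lceil m/n\rceil-1}.
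\end{equation}
One set of at most $6k\,\Phi(n,k)\log k$ permutations serves all
spectral functions, wherever they are $k$ times differentiable. No
formula for $\log\det X$, at any positive definite matrix, has fewer
than $\Phi(n,k)/(2\ee k)$ terms. So $k!$ is optimal up to a polynomial
factor when $k\le n$, while for fixed $n$ the true growth is exponential
with base $(n+1)/2$. To reach this base one needs permutations with
about $k/(n+1)$ fixed points, even for $\log\det X$. These results
count terms, not arithmetic operations.

We know of no earlier bounds on the least number of terms in
(\ref{shape}) beyond the counts above. The closest work concerns
constant tensors and arbitrary matrix arguments. There the dimension of
the span of the $k!$ terms was found asymptotically by Regev
\cite{Regev}, and a theorem of Draisma, Kahle and Wiersig
\cite[Theorem~3.1]{DKW} implies that a relation among them has at least
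$(n+1)!$ terms. Sets of permutations that act transitively on ordered
set partitions, which are related to our coverings, are studied in
\cite{MartinSagan}. We borrow three standard devices: the passage from
fractional to integral coverings \cite{Lovasz,Stein}, the pairing of
half-edges \cite{Bollobas}, and random sampling in matroids
\cite{Karger}.

Section~\ref{sec-notation} fixes the notation, and
Section~\ref{sec-words} turns the question into a covering problem for
multigraphs. The main results, Theorems~\ref{upper} and~\ref{lower}, are
in Section~\ref{sec-main}. Section~\ref{sec-cycles} shows that the
$k$-cycles alone give the base $n$, and that the fixed points are
necessary. The rules of \cite{SendovB} require {\it block-constant}
tensors, which we treat in Section~\ref{sec-block}. There we find, up to
a factor $O(k\log n)$, how many permutations are needed to rewrite all
block-constant expressions on arbitrary matrix arguments. We also show
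that, at a repeated eigenvalue, block-constant formulae for $\log\det X$
cannot reach the base $(n+1)/2$. In this last problem we do not
determine the exact base.

%**********************************************************************
\section{Notation and definitions}
\label{sec-notation}

Throughout, $n,k\ge2$, logarithms are natural, and $\ee$ is their base.
We write $M^n$ for the real $n\times n$ matrices, $S^n$ for the
symmetric ones, and $e^1,\dots,e^n$ for the standard basis of $\R^n$.
The group of permutations of $\N_k=\{1,\dots,k\}$ is $P^k$. The entries
of a $k$-tensor $T$ on $\R^n$ are $T^i$, where
$i=(i_1,\dots,i_k)\in\N_n^k$.

Following \cite{SendovA,SendovB}, for $\sigma\in P^k$ we let
$\Diag^\sigma T$ be the $2k$-tensor whose $(i,j)$ entry is $T^i$ if
$i_s=j_{\sigma(s)}$ for all $s$, and zero otherwise. As a $k$-linear
form on $M^n$, it pairs $T$ with the $\sigma$-Hadamard product of the
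arguments:
\begin{equation}
\label{diag}
(\Diag^\sigma T)[H_1,\dots,H_k]
=\sum_{i\in\N_n^k}T^i\prod_{s=1}^kH_s^{i_si_{\sigma^{-1}(s)}}.
\end{equation}
Conjugation by $V$ in (\ref{shape}) replaces each $H_s$ by $V^TH_sV$.
Since $F$ is invariant, it is enough to study (\ref{shape}) at diagonal
matrices.

\begin{definition}
Let the spectral function $F$ be $k$ times differentiable at
$\Diag\mu$, and let $\Sigma\subseteq P^k$. A {\it formula on $\Sigma$}
for $F$ at $\mu$ is a family of $k$-tensors $A_\sigma$ such that
$$
\nabla^kF(\Diag\mu)=\sum_{\sigma\in\Sigma}\Diag^\sigma A_\sigma
\quad\mbox{as $k$-linear forms on } S^n.
$$
We denote by $N(n,k)$ the least size of a set $\Sigma$ on which every
such pair $F$, $\mu$ has a formula.
\end{definition}

Terms with the same permutation can be added together, so counting
permutations is the same as counting terms.

The {\it blocks} of $\mu$ are the classes of indexes on which its
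coordinates agree. A tensor is {\it block-constant} if $T^i$ depends
only on the blocks that contain $i_1,\dots,i_k$.

Let $g$ be of class $C^k$ on an open interval containing the coordinates
of $\mu$, and let $F(X)=\tr g(X)$. The Daleckii--Krein formula
\cite{DK}, in the form given in \cite{SendovC}, states that
\begin{equation}
\label{separable}
\nabla^kF(\Diag\mu)=\sum_{\sigma\ \text{a $k$-cycle}}\Diag^\sigma G,
\qquad G^i=g'[\mu_{i_1},\dots,\mu_{i_k}],
\end{equation}
where the brackets denote a divided difference. The tensor $G$ is
block-constant. Each of its entries equals $g^{(k)}(\xi)/(k-1)!$ for
some $\xi$ in the interval.

\begin{definition}
Such a function $F$ is {\it $k$-definite at $\mu$} if $g^{(k)}$ has no
zero in the interval.
\end{definition}

In that case the entries of $G$ are nonzero and have one sign. For every
$k\ge2$, the function $\tr\exp X$ is $k$-definite at every $\mu$, and
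$\log\det X$ and $\tr(X\log X)$ are $k$-definite at every positive
$\mu$.

Finally, put $(2m-1)!!=1\cdot3\cdots(2m-1)$ and
$$
B(m)=\prod_{t=1}^m(2\lceil t/n\rceil-1),
$$
with empty products equal to one. Then $\Phi(n,k)=(1+1/n)^kk!/B(k)$. For
nonnegative integers $m_1,\dots,m_n$ with sum $m$ we have
\begin{equation}
\label{balance}
\prod_{p=1}^n(2m_p-1)!!\ \ge\ B(m),
\end{equation}
because the left-hand side is a product of $m$ odd numbers in which no
value occurs more than $n$ times. Equality holds when the $m_p$ are
{\it balanced}, that is, differ from each other by at most one.

%**********************************************************************
\section{Hadamard products and closed trails}
\label{sec-words}

A {\it letter} is an unordered pair $\{p,q\}$ with $p,q\in\N_n$. It is a
{\it loop} when $p=q$. A {\it word} $w=(w_1,\dots,w_k)$ is a sequence of
letters, which we view as a multigraph on the vertex set $\N_n$ with
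numbered edges. A loop contributes two to the degree of its vertex. The
word is {\it even} if all degrees are even. It is {\it connected} if the
multigraph is connected once its isolated vertices are removed. Words
have length $k$ unless stated otherwise.

\begin{definition}
For $\sigma\in P^k$ and $i\in\N_n^k$, let $w(\sigma,i)$ be the word
whose $s$-th letter is $\{i_s,i_{\sigma^{-1}(s)}\}$. The permutation
$\sigma$ {\it fits} a word $w$ if $w=w(\sigma,i)$ for some $i$.
\end{definition}

Thus $\sigma$ fits $w$ when each cycle of $\sigma$ lists the edges of a
closed trail in order. The degree of $p$ in $w(\sigma,i)$ is twice the
number of occurrences of $p$ in $i$. By Euler's theorem, some $k$-cycle
fits $w$ if and only if $w$ is even and connected.

Let $E_{\{p,q\}}$ be the matrix with ones in positions $(p,q)$ and
$(q,p)$ and zeros elsewhere. These matrices form a basis of $S^n$.
Writing $[E_w]$ for $[E_{w_1},\dots,E_{w_k}]$, we obtain from
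(\ref{diag}) that
\begin{equation}
\label{entry}
(\Diag^\sigma T)[E_w]=\sum_{i\,:\,w(\sigma,i)=w}T^i.
\end{equation}

\begin{lemma}
\label{cover}
A $k$-linear form $\mathcal L$ on $S^n$ can be written as
$\sum_{\sigma\in\Sigma}\Diag^\sigma A_\sigma$ if and only if every word
$w$ with $\mathcal L[E_w]\ne0$ is fitted by a member of $\Sigma$.
\end{lemma}

\begin{proof}
Necessity follows from (\ref{entry}). Conversely, for each word $w$
fitted by a member of $\Sigma$, choose one pair $(\sigma,i)$ with
$\sigma\in\Sigma$ and $w=w(\sigma,i)$. Distinct words receive distinct
pairs. Put $A_\sigma^i=\mathcal L[E_w]$ for the chosen pairs, and let
all other entries be zero. By (\ref{entry}) the two forms agree on every
$[E_w]$.
\end{proof}

\begin{lemma}
\label{support}
Let the spectral function $F$ be $k$ times differentiable at
$\Diag\mu$, and put $\mathcal L=\nabla^kF(\Diag\mu)$.
\begin{enumerate}
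\item If $\mathcal L[E_w]\ne0$, then $w$ is even. If $F$ is as in
(\ref{separable}), then $w$ is also connected.
\item If $F$ is $k$-definite at $\mu$, then $\mathcal L[E_w]\ne0$ for
every even connected word $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conjugation by the reflection in the $p$-th coordinate preserves $F$ and
$\Diag\mu$. It multiplies $\mathcal L[E_w]$ by $(-1)^{\deg p}$, which
gives the first assertion. By (\ref{separable}) and (\ref{entry}), in
the separable case $\mathcal L[E_w]$ is a sum of entries of $G$, and the
sum is nonempty exactly when a $k$-cycle fits $w$. This gives the other
two.
\end{proof}

The next estimate is the basis of our construction.

\begin{lemma}
\label{count}
An even word of length $m$, with $L$ loops and degrees
$2m_1,\dots,2m_n$, is fitted by at least
$$
2^{-L}\prod_{p=1}^n(2m_p-1)!!\ \ge\ 2^{-L}B(m)
$$
permutations of $\N_m$.
\end{lemma}

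\begin{proof}
Give every letter, loops included, two distinguishable ends. There are
$\prod_p(2m_p-1)!!$ ways to pair off the ends so that paired ends lie at
the same vertex. Each pairing splits the word into closed trails. If
there are $c$ trails, they can be oriented in $2^c$ ways. An orientation
gives each letter a head and a tail, and every pair then consists of one
head and one tail. Assign the weight $2^{-c}$ to each such oriented
pairing. The total weight is $\prod_p(2m_p-1)!!$.

Given an oriented pairing, let $\sigma(s)$ be the letter whose tail is
paired with the head of $s$, and let $i_s$ be the vertex at that head.
Then $\sigma$ has $c$ cycles and the word equals $w(\sigma,i)$. The
oriented pairing is determined by $\sigma$ and the choice of heads.

For a given $\sigma$ there are at most $2^{L+c}$ such choices. Indeed,
each loop has two, and within a cycle of $\sigma$ the direction of one
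letter that is not a loop determines the directions of all such letters.
So each $\sigma$ receives weight at most $2^L$. The result follows from
this and (\ref{balance}).
\end{proof}

%**********************************************************************
\section{The length of the shortest formula}
\label{sec-main}

In this section $\Phi$ stands for $\Phi(n,k)$. The first subsection
constructs a short formula, and the second shows that it is nearly
optimal.

\subsection{A construction: adding fixed points}

Lemma~\ref{count} loses a factor of two for each loop. A loop can also
be fitted by a fixed point, and we recover the loss by giving extra
weight to permutations with many fixed points.

\begin{theorem}
\label{upper}
For all $n,k\ge2$ there is a set $\Sigma\subseteq P^k$ with
$$
|\Sigma|\le 6k\,\Phi\log\min\{n,k\}
$$
on which every spectral function $F$ has a formula, at every $\mu$ such
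that $F$ is $k$ times differentiable at $\Diag\mu$. The tensors
$A_\sigma$ can be taken linear in $F$, and continuous in $\mu$ when $F$
is of class $C^k$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{cover} and~\ref{support}, it suffices to fit every even
word. The choices in the proof of Lemma~\ref{cover} do not depend on $F$
or $\mu$, which gives the last assertion.

If $n>k$, then $\Phi\ge k!$ and we take $\Sigma=P^k$. Suppose that
$n\le k$, and put
$$
u_j=\frac{k!}{2^j\,j!\,B(k-j)},\qquad U=\sum_{j=0}^ku_j.
$$
Draw a random permutation $\sigma$ as follows. Choose $j$ with
probability $u_j/U$, then a uniformly random $j$-element set
$J\subseteq\N_k$, and then a uniformly random permutation $\tau$ of
$\N_k\setminus J$. Let $\sigma$ fix $J$ pointwise and agree with $\tau$
elsewhere. A given outcome $(J,\tau)$ with $|J|=j$ has probability
$$
\frac{u_j}{U}\cdot\frac{j!}{k!}=\frac{1}{U\,2^jB(k-j)}.
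$$

Let $w$ be an even word with $L$ loops, and let $J$ be a set of $j$
positions that hold loops. Deleting these letters leaves an even word of
length $k-j$ with $L-j$ loops. By Lemma~\ref{count}, at least
$2^{j-L}B(k-j)$ choices of $\tau$ fit the shorter word, and for each of
them $\sigma$ fits $w$. These outcomes have total probability at least
$2^{-L}/U$. There are $2^L$ sets $J$, so
\begin{equation}
\label{prob}
\Pr(\sigma\mbox{ fits }w)\ge 1/U\quad\mbox{for every even word }w.
\end{equation}
From the definition of $B$ and the inequality
$\lceil x\rceil-\frac12\le x+1$, we get
\begin{align*}
U&=\frac{k!}{B(k)}\sum_{j=0}^k\frac1{j!}
\prod_{t=0}^{j-1}\Big(\Big\lceil\frac{k-t}{n}\Big\rceil-\frac12\Big)
\le\frac{k!}{B(k)}\sum_{j=0}^k\binom{k+n}{j}n^{-j}\\
&\le\frac{k!}{B(k)}\Big(1+\frac1n\Big)^{k+n}\le\ee\,\Phi.
\end{align*}

There are at most $n^{2k}$ words. After $h$ independent draws, the
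expected number of even words not yet fitted is at most
$n^{2k}\exp(-h/(\ee\Phi))$, by (\ref{prob}). This is less than one for
$h=\lfloor2\ee k\Phi\log n\rfloor+1$, so some $h$ permutations fit all
even words. Every factor of the product in (\ref{Phi}) is at least one
and the second is two, so $\Phi\ge2$. Hence $h\le6k\Phi\log n$.
\end{proof}

\subsection{A lower bound: counting connected words}

\begin{theorem}
\label{lower}
Let $n,k\ge2$ and let $F$ be $k$-definite at $\mu$. If $F$ has a formula
on $\Sigma$ at $\mu$, then
$$
|\Sigma|\ge\frac{\Phi}{2\ee k}.
$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{cover} and~\ref{support}, every even connected word is
fitted by a member of $\Sigma$. We show that for $n\le k$ this property
implies
\begin{equation}
\label{sharp}
|\Sigma|\ge\frac{k!}{2kB(k)}\Big(1+\frac1n\Big)^{k-n}.
\end{equation}
The theorem follows in that case, since $(1+1/n)^n\le\ee$. For $n>k$ we
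apply (\ref{sharp}) to the words on the first $k$ vertices. This gives
$|\Sigma|\ge(k-1)!/2$, which suffices because $\Phi\le\ee\,k!$.

Let $n\le k$, and fix balanced positive integers $d_1,\dots,d_n$ with
sum $k$. Let $\mathcal W$ be the set of connected words with degrees
$2d_1,\dots,2d_n$. If $w(\sigma,i)\in\mathcal W$, then each $p$ occurs
$d_p$ times in $i$. So one permutation fits at most $k!/\prod_pd_p!$
words of $\mathcal W$, and
\begin{equation}
\label{ratio}
|\Sigma|\ge|\mathcal W|\,\frac{\prod_pd_p!}{k!}.
\end{equation}

To estimate $|\mathcal W|$, decorate each word by declaring every loop
marked or unmarked and by orienting every other letter. Each word has
exactly $2^k$ decorations. We count the decorated words that have $j_p$
marked loops at the vertex $p$, where $0\le j_p<d_p$. Put
$$
m_p=d_p-j_p\ge1,\qquad j=\sum_pj_p,\qquad m=k-j.
$$
The positions and vertices of the marked loops can be chosen in
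$k!/(m!\prod_pj_p!)$ ways. The other letters form a sequence of $m$
ordered pairs, that is, a sequence of length $2m$ in which $p$ occurs
$2m_p$ times. There are $(2m)!/\prod_p(2m_p)!$ such sequences.

Choose one of these sequences uniformly at random. Then, for each
vertex, pair off uniformly at random the positions that hold it. By
symmetry, the result is a uniformly random perfect matching of the $2m$
positions. Of the $(2m-1)!!$ matchings, exactly
$(2m-2)(2m-4)\cdots2=2^{m-1}(m-1)!$ join the $m$ letters into a single
closed trail. Hence at least the fraction $2^{m-1}(m-1)!/(2m-1)!!$ of
the sequences are connected. They remain connected when the marked loops
are added, because every $m_p$ is positive.

Using $(2m)!=2^mm!\,(2m-1)!!$, and the same identity for each $m_p$, we
obtain
$$
2^k|\mathcal W|\ge\sum_{j_1,\dots,j_n}
\frac{k!\,2^{m-1}(m-1)!}{\prod_pj_p!\,m_p!\,(2m_p-1)!!}.
$$
Substitute this in (\ref{ratio}) and recall that
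$B(k)=\prod_p(2d_p-1)!!$. The result is
\begin{equation}
\label{cj}
|\Sigma|\ge\frac1{B(k)}\sum_{j=0}^{k-n}\frac{(k-j-1)!}{2^{j+1}}\,c_j,
\end{equation}
where
$$
c_j=\sum_{\substack{j_1+\dots+j_n=j\\0\le j_p<d_p}}\
\prod_{p=1}^n\binom{d_p}{j_p}\frac{(2d_p-1)!!}{(2d_p-2j_p-1)!!}.
$$

The $p$-th factor here is the number of matchings with $j_p$ edges in a
complete graph on $2d_p$ points. Thus $c_j$ counts the matchings with
$j$ edges, in the disjoint union of these $n$ complete graphs, that
leave at least two points of each graph uncovered. Suppose such a
matching leaves $2m_p$ points of the $p$-th graph uncovered. The number
of ways to add one edge and keep the property is
$$
\sum_{p\,:\,m_p\ge2}m_p(2m_p-1)\ \ge\ \sum_{p=1}^n2m_p(m_p-1)
\ \ge\ \frac{2m(m-n)}{n},
$$
by the Cauchy--Schwarz inequality. Therefore
$(j+1)c_{j+1}\ge2(k-j)(k-j-n)c_j/n$. Since $c_0=1$, induction gives
$$
c_j\ge\frac{2^jk!}{(k-j)!}\binom{k-n}{j}n^{-j}.
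$$
Now (\ref{cj}) yields
$$
|\Sigma|\ge\frac{k!}{B(k)}\sum_{j=0}^{k-n}\frac1{2(k-j)}
\binom{k-n}{j}n^{-j},
$$
and (\ref{sharp}) follows from the binomial theorem.
\end{proof}

\begin{corollary}
\label{main}
For all $n,k\ge2$,
$$
\frac{\Phi(n,k)}{2\ee k}\le N(n,k)\le6k\,\Phi(n,k)\log k.
$$
In particular:
\begin{enumerate}
\item for $n\le k\le2n$, the number $N(n,k)$ equals $k!/3^{k-n}$ up to a
factor bounded by a fixed polynomial in $k$;
\item for fixed $n$, we have $N(n,k)^{1/k}\to(n+1)/2$ as $k\to\infty$.
\end{enumerate}
The same statements hold for the length of the shortest formula for
$\log\det X$ at any positive definite matrix.
\end{corollary}

\begin{proof}
The bounds are Theorems~\ref{upper} and~\ref{lower}. For $n\le k\le2n$
we have $B(k)=3^{k-n}$ and $1\le(1+1/n)^k\le\ee^2$. For fixed $n$, the
$m$-th factor of the product in (\ref{Phi}) tends to $n/2$.
\end{proof}

%**********************************************************************
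\section{The cycle types in a short formula}
\label{sec-cycles}

Formula~(\ref{separable}) uses only $k$-cycles. The next theorem shows
how far it can be shortened within that class.

\begin{theorem}
\label{cycles}
Let $2\le n\le k$, let $d_1,\dots,d_n$ be balanced with sum $k$, and put
$$
\Theta=\frac{(k-1)!}{\prod_{p=1}^n(d_p-1)!}.
$$
\begin{enumerate}
\item There is a set of at most $1+2k\Theta\log n$ $k$-cycles on which
every pair $F$, $\mu$ as in (\ref{separable}) has a formula.
\item If $F$ is $k$-definite at $\mu$, then every formula for $F$ at
$\mu$ that uses only $k$-cycles has at least $\Theta/2$ terms.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be even and connected, with degrees $2m_p$, and orient it along
an Euler circuit. By the BEST theorem \cite{BEST}, the number of Euler
circuits of the resulting digraph, counted as cyclic orders of its
edges, is $\prod_{m_p>0}(m_p-1)!$ times the number of spanning
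arborescences with a given root. The second factor is at least one. The
first is a product of $k$ numbers, which form initial segments of $n$
copies of the nondecreasing sequence $1,1,2,3,\dots$. It is therefore
smallest when the $m_p$ are balanced. So a uniformly random $k$-cycle
fits $w$ with probability at least $1/\Theta$. Independent draws, as in
Theorem~\ref{upper}, and Lemmas~\ref{cover} and~\ref{support} give the
first part.

For the second part, let $w$ consist of the polygon
$\{1,2\},\{2,3\},\dots,\{n,1\}$ together with $d_p-1$ loops at each
vertex $p$. An Euler circuit of $w$ goes once round the polygon, in one
of two directions, and takes the loops at each vertex consecutively.
Thus at most $2\prod_p(d_p-1)!$ of the $k$-cycles fit $w$.

A permutation $\sigma$ fits $(w_{\pi(1)},\dots,w_{\pi(k)})$ if and only
if $\pi\sigma\pi^{-1}$ fits $w$. Hence a given $k$-cycle fits a
uniformly random rearrangement of $w$ with probability at most
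$2/\Theta$. Every rearrangement is even and connected, so every one must
be fitted.
\end{proof}

For fixed $n$, Stirling's formula gives $\Theta^{1/k}\to n$. For $k=2n$
we have $\Theta=(k-1)!$. In that case the $k$-cycles allow no saving
beyond reversal, whereas general permutations save a factor $3^n$, up to
a polynomial.

We now identify the feature that the $k$-cycles lack.

\begin{proposition}
\label{fixed}
Fix $n\ge2$ and $\delta>0$. There is a constant $c>0$ such that the
following holds for all sufficiently large $k$. Let $F$ be $k$-definite
at $\mu$ and have a formula there on $\Sigma$. If the number of fixed
points of each member of $\Sigma$ differs from $k/(n+1)$ by at least
$\delta k$, then
$$
|\Sigma|\ge c\,\exp(\delta^2k/32)\Big(\frac{n+1}2\Big)^k.
$$
\end{proposition}

\begin{proof}
For $k>n$, a uniformly random word is even and connected with
probability bounded below in terms of $n$. To see this, require its
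first $n$ letters to be the polygon above and, if $k-n$ is odd, the next
letter to be a loop. Split the remaining letters into two halves. Their
vectors of degrees modulo two are independent and identically
distributed, so they agree with probability at least $2^{-n}$.

By the law of large numbers, the number of loops is within $\delta k/4$
of $2k/(n+1)$ with probability tending to one. So, for some $c>0$ and
all large $k$, at least $2c\binom{n+1}2^k$ even connected words have a
number of loops in this range. All of them must be fitted.

Let $\sigma\in\Sigma$ have $f$ fixed points, and choose $i\in\N_n^k$
uniformly at random. The expected number of loops in $w(\sigma,i)$ is
$f+(k-f)/n$. It differs from $2k/(n+1)$ by
$$
\Big(1-\frac1n\Big)\Big|f-\frac{k}{n+1}\Big|\ge\frac{\delta k}2.
$$
Changing one coordinate of $i$ changes the number of loops by at most
two. By the bounded differences inequality \cite{McDiarmid}, a deviation
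of at least $t$ from the mean has probability at most
$2\exp(-t^2/(2k))$. With $t=\delta k/4$, we find that $\sigma$ fits at
most $2\exp(-\delta^2k/32)\,n^k$ of the words above. Dividing the two
counts gives the result.
\end{proof}

%**********************************************************************
\section{Block-constant tensors}
\label{sec-block}

Theorems~5.1 and~5.4 of \cite{SendovB} apply to block-constant tensors.
This is no restriction when $\mu$ has distinct coordinates, but
otherwise the tensors in Theorem~\ref{upper} need not have the property.
In this section $\mu$ has blocks $I_1,\dots,I_r$ of sizes
$n_1,\dots,n_r$, and
$$
\kappa=\sum_{l=1}^rn_l^2,\qquad
\rho=\sum_{l=1}^r\lfloor n_l/2\rfloor.
$$

\subsection{Rewriting all block-constant expressions}

The determinant identity of \cite{SendovB} is an equality of
$2k$-tensors, so it holds on all of $M^n$. We first find how many
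permutations remain after all block-constant identities in this sense
have been used.

\begin{definition}
A set $\Sigma\subseteq P^k$ is {\it sufficient for $\mu$} if, for every
$\tau\in P^k$ and every block-constant $T$, there are block-constant
tensors $A_\sigma$ with
$\Diag^\tau T=\sum_{\sigma\in\Sigma}\Diag^\sigma A_\sigma$ as
$2k$-tensors.
\end{definition}

Let $D(m,j)$ be the dimension of the span of the $j!$ operators that
permute the factors of $(\R^m)^{\otimes j}$, with $D(m,0)=1$. Put
$$
\Lambda=\max_{k_1+\dots+k_r=k}\ \frac{k!}{k_1!\cdots k_r!}
\prod_{l=1}^rD(n_l,k_l).
$$

\begin{theorem}
\label{sufficient}
The least size of a sufficient set for $\mu$ lies between $\Lambda$ and
$1+2k\Lambda\log n$. Moreover,
$$
(k+1)^{-\kappa}\kappa^k\le\Lambda\le\kappa^k.
$$
\end{theorem}

\begin{proof}
For $a\in\N_r^k$ let $1_a$ be the indicator tensor of
$I_a=I_{a_1}\times\dots\times I_{a_k}$. These tensors form a basis of
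the block-constant tensors. For a rearrangement $b$ of $a$, put
$$
Y_{ab}=\{\sigma\in P^k\,|\,b_{\sigma(s)}=a_s\mbox{ for all }s\},\qquad
V_{ab}=\mathrm{span}\,\{\Diag^\sigma1_a\,|\,\sigma\in Y_{ab}\}.
$$
The tensors in $V_{ab}$ are supported on $I_a\times I_b$, and these sets
are disjoint for different pairs $(a,b)$. Hence $\Sigma$ is sufficient
if and only if, for every pair, the tensors $\Diag^\sigma1_a$ with
$\sigma\in\Sigma\cap Y_{ab}$ span $V_{ab}$.

Suppose that $l$ occurs $k_l$ times in $a$. As $b$ varies, the sets
$Y_{ab}$ partition $P^k$ into $k!/\prod_lk_l!$ parts of equal size.
After the row and column indexes are sorted by blocks, the generators of
$V_{ab}$ are all the tensor products of one permutation operator on each
space $(\R^{n_l})^{\otimes k_l}$. So $\dim V_{ab}=\prod_lD(n_l,k_l)$. A
sufficient set has at least this many members in each part, which gives
the lower bound $\Lambda$.

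The permutations that preserve $b$ act linearly on $V_{ab}$, by
permuting the column indexes, and they act transitively on its
generators. Fix a basis chosen from the generators, and a subspace of
codimension $c$. Every translate of the basis has at least $c$ members
outside the subspace. Averaging over the translates shows that
$\Diag^\sigma1_a$ lies outside it for at least the fraction
$c/\dim V_{ab}$ of all $\sigma\in Y_{ab}$.

Now draw permutations independently and uniformly from $P^k$. If those
drawn so far span a subspace of codimension $c$ in $V_{ab}$, the next
draw lowers the codimension with probability at least $c/\Lambda$. After
$h$ draws, the expected sum of the codimensions over all pairs $(a,b)$
is therefore at most
$$
\exp(-h/\Lambda)\sum_{a,b}\dim V_{ab}\le n^{2k}\exp(-h/\Lambda).
$$
This is less than one when $h>2k\Lambda\log n$, which gives the upper
bound.

It remains to estimate $\Lambda$. Since $D(m,j)\le m^{2j}$, the
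multinomial theorem gives $\Lambda\le\kappa^k$. The asymptotics of
$D(m,j)$ are in \cite{Regev}, but a simpler bound is enough here. Let
$c(\sigma)$ be the number of cycles of $\sigma$. The Gram matrix
$\Gamma$ of the permutation operators has entries
$m^{c(\sigma^{-1}\tau)}$, and
$\sum_{\sigma\in P^j}x^{c(\sigma)}=x(x+1)\cdots(x+j-1)$. Thus
$$
D(m,j)=\mathrm{rank}\,\Gamma\ge\frac{(\tr\Gamma)^2}{\tr(\Gamma^2)}
=\frac{m^{2j}}{\binom{m^2+j-1}{j}}\ge\frac{m^{2j}}{(j+1)^{m^2-1}}.
$$
The expansion of $\kappa^k=(n_1^2+\dots+n_r^2)^k$ has at most $(k+1)^r$
terms. Taking the largest one gives
$\Lambda\ge(k+1)^{-r}(k+1)^{r-\kappa}\kappa^k$.
\end{proof}

\subsection{The cost of a repeated eigenvalue}

We return to a single derivative and to symmetric arguments. The next
result shows that, at any repeated eigenvalue, Theorem~\ref{upper} fails
by an exponential factor if the tensors must be block-constant.

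\begin{theorem}
\label{repeated}
Let $k>n\ge2$ and let $F$ be $k$-definite at $\mu$. If $F$ has a formula
on $\Sigma$ at $\mu$ with block-constant tensors, then
$$
|\Sigma|\ge c\,k^{-\rho}\gamma^k,\qquad
\gamma=\frac{n+1}{2}+\frac{\rho}{3n},
$$
where $c>0$ depends only on $n$.
\end{theorem}

\begin{proof}
We test the formula on a different basis. Choose $\rho$ disjoint pairs
of indexes, each within one block. Let $p\mapsto\bar p$ exchange the
members of each pair and fix all other indexes. Put $z_p=e^p$ if
$\bar p=p$, and
$$
z_p=\frac{e^p+\sqrt{-1}\,e^{\bar p}}{\sqrt2},\qquad
z_{\bar p}=\frac{e^p-\sqrt{-1}\,e^{\bar p}}{\sqrt2}
\qquad\mbox{if }p<\bar p.
$$
Then $z_p^Tz_q=\delta_{\bar pq}$, and for every block $I$ we have
$\sum_{p\in I}e^p\otimes e^p=\sum_{p\in I}z_{\bar p}\otimes z_p$. For a
block-constant $T$ we may therefore rewrite (\ref{diag}) as
$$
(\Diag^\sigma T)[H_1,\dots,H_k]
=\sum_iT^i\prod_{s=1}^kz_{\overline{i_s}}^TH_sz_{i_{\sigma^{-1}(s)}}.
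$$

By multilinearity, the given formula and (\ref{separable}) extend to
complex symmetric arguments. Put $Z_{\{p,p\}}=z_pz_p^T$, and
$Z_{\{p,q\}}=z_pz_q^T+z_qz_p^T$ for $p\ne q$. Let $w^*(\sigma,i)$ be the
word with letters $\{i_s,\overline{i_{\sigma^{-1}(s)}}\}$, and say that
$\sigma$ {\it $*$-fits} the words of this form. For block-constant $T$
we then have
$$
(\Diag^\sigma T)[Z_{w_1},\dots,Z_{w_k}]
=\sum_{i\,:\,w^*(\sigma,i)=w}T^i.
$$
The entries of $G$ in (\ref{separable}) are nonzero and have one sign.
Hence every word that is $*$-fitted by a $k$-cycle must be $*$-fitted by
a member of $\Sigma$.

For each $p$ with $\bar p\ne p$, give the letter $\{p,p\}$ weight $4$
and the letter $\{p,\bar p\}$ weight $2$. Give every other letter weight
$3$. The total weight is $3\binom{n+1}2+\rho=3n\gamma$. The weight of a
word is the product of the weights of its letters. Let $w$ be a random
word whose letters are independent, with probabilities proportional to
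their weights.

We first bound the probability that a given $\sigma$ $*$-fits $w$. Let
$Q$ be the matrix whose $(p,q)$ entry is the weight of $\{p,\bar q\}$.
With $\mathbf 1$ the vector of ones,
$$
Q=3\cdot\mathbf 1\mathbf 1^T
-\sum_{p<\bar p}(e^p-e^{\bar p})(e^p-e^{\bar p})^T.
$$
Its nonzero eigenvalues are $3n$, once, and $-2$, with multiplicity
$\rho$. On a cycle of $\sigma$ of length $\ell$, summing the weight of
the resulting letters over all choices of the indexes gives
$\tr Q^\ell=(3n)^\ell+\rho(-2)^\ell$.

For each of the $\rho$ pairs, this sum counts the constant word
$\{p,\bar p\},\dots,\{p,\bar p\}$ twice, once with all indexes equal to
$p$ and once with all equal to $\bar p$. That word has weight $2^\ell$.
So the distinct words on the cycle have total weight at most
$(3n)^\ell$. Multiplying over the cycles of $\sigma$ gives
\begin{equation}
\label{starprob}
\Pr(\sigma\mbox{ $*$-fits }w)\le\frac{(3n)^k}{(3n\gamma)^k}=\gamma^{-k}.
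\end{equation}

We next show that $w$ is often $*$-fitted by some $k$-cycle. Define the
{\it charge} of a word to be the list of the numbers $\deg p$ modulo
two, for $p=\bar p$, and $\deg p-\deg\bar p$, for $p<\bar p$. Suppose
that the charge is zero, and that the word becomes connected when each
$p$ is identified with $\bar p$. We can then pair off its ends so that
every end at $p$ is paired with an end at $\bar p$. This splits the
letters into closed trails. If two trails contain pairs at the same
$\{p,\bar p\}$, an exchange of partners merges them. By connectedness we
arrive at a single trail. Orienting it, and defining $\sigma$ and $i$ as
in Lemma~\ref{count}, gives a $k$-cycle that $*$-fits the word.

Require the first $n$ letters of $w$ to be
$\{1,\bar2\},\{2,\bar3\},\dots,\{n,\bar1\}$. If $k-n$ is odd, require
the next letter to be $\{1,\bar1\}$. This prefix has zero charge,
guarantees the connectedness, and has probability bounded below in terms
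of $n$.

Split the remaining letters into two halves. Their charges are
independent, identically distributed, and take at most $2^n(2k+1)^\rho$
values. The distribution is symmetric, because $p\mapsto\bar p$ preserves
the weights and negates the charge. By the Cauchy--Schwarz inequality,
the two charges cancel with probability at least $2^{-n}(2k+1)^{-\rho}$.
Thus some $k$-cycle $*$-fits $w$ with probability at least $ck^{-\rho}$.
Comparison with (\ref{starprob}) completes the proof.
\end{proof}

\begin{note}
Since $G$ is block-constant, Theorem~\ref{sufficient} can be applied to
(\ref{separable}). For $\log\det X$ at a fixed positive $\mu$, the
length of the shortest block-constant formula therefore lies between
$\gamma^k$ and $\kappa^k$, up to polynomial factors. When $\mu$ has
distinct coordinates, Corollary~\ref{main} shows that $\gamma$ is the
correct base. When it has a repeated coordinate, we do not know the
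correct base.
\end{note}

%**********************************************************************
\end{document}
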